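# A Short Proof of Weak Convergence for an Inertial Algorithm for Common Points of Convex Minimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hanjing, Pholasa and Suantai proved that an inertial forward-backward algorithm converges weakly to a common minimizer of two composite convex functions on a real Hilbert space. Their assumptions are that such a minimizer exists, the smooth parts have Lipschitz gradients, the inertial parameters are summable, and the step sizes and relaxation parameters are suitably restricted. We give a short, self-contained proof of the full theorem, including its explicit bound on the iterates. The proof rests on one inequality for a forward-backward step and one monotone real sequence, and it uses no fixed point theory. It also shows that the step sizes need not converge: they may stay in compact subsets of the admissible intervals, or be found by backtracking.

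**Keywords:** Hilbert space; forward-backward algorithm; inertial method; common minimizer; weak convergence

**MSC:** 47J25; 65K05; 90C25

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $\mathcal I$ for the identity, $\mathbb N=\{1,2,\dots\}$, and $\rightharpoonup$ for weak convergence.

Many models in imaging and learning take the form

$$\min_{z\in\mathcal H}\ \phi_1(z)+\phi_2(z),\tag{1}$$

where $\phi_1:\mathcal H\to\mathbb R$ is convex and differentiable with an $\mathcal L$-Lipschitz gradient, and $\phi_2:\mathcal H\to\mathbb R\cup\{\infty\}$ is proper, convex and lower semicontinuous. The forward-backward method, which goes back to Lions and Mercier [1], repeats the step

$$x^+=\operatorname{prox}_{\sigma\phi_2}(\mathcal I-\sigma\nabla\phi_1)x.\tag{2}$$

Combettes and Wajs [2] analyzed a relaxed version with variable steps $\sigma<2/\mathcal L$. Beck and Teboulle [3] accelerated the method by adding inertia.

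Hanjing, Pholasa and Suantai [4] combined inertia with two steps of type (2) in order to solve two problems of type (1) simultaneously:

$$\min_{z\in\mathcal H}\ \phi_1(z)+\phi_2(z)\qquad\text{and}\qquad\min_{z\in\mathcal H}\ \omega_1(z)+\omega_2(z).\tag{3}$$

Their convergence theorem [4, Theorem 1] is proved by fixed point methods. The proof uses the nonexpansiveness of the forward-backward operator, the NST-condition (I), the demiclosedness principle, two lemmas on real sequences and Opial's lemma.

General convergence theorems for iterations of averaged operators were given by Combettes and Yamada [5, Proposition 3.4] and by Combettes and Glaudin [6, Theorem 3.1]. To apply them, one must first establish averagedness, and then show separately that weak cluster points are solutions.

In this work, we prove the theorem of [4] directly, from two observations.

- For every $\sigma\in(0,2/\mathcal L)$, the step (2) decreases the squared distance to a minimizer by at least $\sigma(2-\sigma\mathcal L)$ times the objective gap at $x^+$. This single inequality both controls the iterates and identifies their weak cluster points.
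- The triangle-inequality bound for the inertial point, divided by an explicit product, is nonincreasing. This gives both the bound on the iterates and the convergence of their distances to each solution.

Several ingredients come from earlier work. For $\sigma\le1/\mathcal L$, a stronger form of the one-step inequality is in [3, Lemma 2.3]. Bello Cruz and Nghia [7] used such inequalities to prove weak convergence of forward-backward methods with linesearches. The closest result for $\sigma<2/\mathcal L$ is that of Davis and Yin [8, Theorem 3], who obtain objective bounds by combining the descent inequality with averagedness. Our Lemma 1 is an estimate of their kind.

In place of averagedness, we use a known three-point inequality, for which see Valkonen [9, Lemma B.1]. It is derived there from cocoercivity, whereas we obtain it by a shift to a midpoint. The product bound originates with Hanjing and Suantai [10], and the last step of our proof is Opial's argument [11]. All of these steps are proved below.

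## 2. Preliminaries

Let $\phi_1,\phi_2$ be as in (1). The subdifferential of $\phi_2$ is

$$\partial\phi_2(z)=\{u\in\mathcal H:\ \phi_2(y)\ge\phi_2(z)+\langle u,y-z\rangle\ \ \forall y\in\mathcal H\},$$

and $\operatorname{prox}_{\sigma\phi_2}=(\mathcal I+\sigma\partial\phi_2)^{-1}$ is defined and single-valued on $\mathcal H$ for each $\sigma>0$. Every minimizer $p$ of (1) satisfies

$$-\nabla\phi_1(p)\in\partial\phi_2(p).\tag{4}$$

To see this, compare $p$ with $p+t(y-p)$, use the convexity of $\phi_2$, divide by $t$ and let $t\downarrow0$.

We use two textbook facts [12]. Bounded sequences in $\mathcal H$ have weakly convergent subsequences, and lower semicontinuous convex functions are weakly lower semicontinuous. We also use the identity

$$\|(1-\gamma)u+\gamma v\|^2+\gamma(1-\gamma)\|u-v\|^2=(1-\gamma)\|u\|^2+\gamma\|v\|^2.\tag{5}$$

Integrating $\nabla\phi_1$ along a segment gives the descent inequality $\phi_1(a)\le\phi_1(x)+\langle\nabla\phi_1(x),a-x\rangle+\frac{\mathcal L}{2}\|a-x\|^2$. Subtracting the convexity inequality $\phi_1(b)\ge\phi_1(x)+\langle\nabla\phi_1(x),b-x\rangle$, we get

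$$\langle\nabla\phi_1(x),a-b\rangle\ge\phi_1(a)-\phi_1(b)-\tfrac{\mathcal L}{2}\|a-x\|^2,\qquad\forall x,a,b\in\mathcal H.\tag{6}$$

**Lemma 1.** *Let $p$ be a minimizer of (1), and put $F=\phi_1+\phi_2-\min(\phi_1+\phi_2)$. If $x\in\mathcal H$, $0<\sigma<2/\mathcal L$ and $x^+$ is given by (2), then*

$$\|x^+-p\|^2+\sigma(2-\sigma\mathcal L)F(x^+)\le\|x-p\|^2.$$

**Proof.** Put $h=x^+-x$ and $R=\phi_2(x^+)-\phi_2(p)+\langle\nabla\phi_1(x),x^+-p\rangle$. By (2), we have $-h/\sigma-\nabla\phi_1(x)\in\partial\phi_2(x^+)$. Testing this subgradient at $p$ gives $-\langle h,x^+-p\rangle\ge\sigma R$. Hence

$$\|x-p\|^2-\|x^+-p\|^2=\|h\|^2-2\langle h,x^+-p\rangle\ge\|h\|^2+2\sigma R.\tag{7}$$

We bound $R$ from below in two ways. First, (6) with $(a,b)=(x^+,p)$ gives

$$R\ge F(x^+)-\tfrac{\mathcal L}{2}\|h\|^2.\tag{8}$$

Second, take $a=x^+-h/2$ and $b=p-h/2$, so that $a-b=x^+-p$ and $\|a-x\|=\|b-p\|=\|h\|/2$. Add (6) for the triple $(x,a,b)$ to (6) for the triple $(p,b,a)$. The values of $\phi_1$ cancel, which gives the second inequality in

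$$R\ge\langle\nabla\phi_1(x)-\nabla\phi_1(p),x^+-p\rangle\ge-\tfrac{\mathcal L}{4}\|h\|^2.\tag{9}$$

The first inequality follows from (4).

Let $t=\sigma\mathcal L/2\in(0,1)$. Averaging (8) and (9) with weights $1-t$ and $t$, and multiplying by $2\sigma$, yields

$$2\sigma R\ge\sigma(2-\sigma\mathcal L)F(x^+)-t(2-t)\|h\|^2.$$

Since $t(2-t)\le1$, substitution into (7) proves the lemma. $\square$

## 3. Main Results

The standing assumptions are those of [4]:

- $\phi_1,\omega_1:\mathcal H\to\mathbb R$ are convex and differentiable;
- $\nabla\phi_1$ is $\mathcal L_1$-Lipschitz and $\nabla\omega_1$ is $\mathcal L_2$-Lipschitz, with $\mathcal L_1,\mathcal L_2>0$;
- $\phi_2,\omega_2:\mathcal H\to\mathbb R\cup\{\infty\}$ are proper, convex and lower semicontinuous;
- $\Theta:=\operatorname{Argmin}(\phi_1+\phi_2)\cap\operatorname{Argmin}(\omega_1+\omega_2)\neq\emptyset$.

We restate their algorithm, giving names to its two forward-backward points.

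> **Algorithm 1** ([4])**.** Take $z^0,z^1\in\mathcal H$. For $k=1,2,\dots$, compute
>
> $$\begin{aligned}
> w^k&=z^k+\alpha_k(z^k-z^{k-1}), & u^k&=\operatorname{prox}_{\sigma_k\phi_2}(\mathcal I-\sigma_k\nabla\phi_1)w^k,\\
> y^k&=(1-\beta_k)w^k+\beta_ku^k, & v^k&=\operatorname{prox}_{\sigma_k^*\omega_2}(\mathcal I-\sigma_k^*\nabla\omega_1)y^k,\\
> z^{k+1}&=(1-\gamma_k)u^k+\gamma_kv^k.
> \end{aligned}$$

**Theorem 1.** *Let $\{z^k\}$ be generated by Algorithm 1, and assume that:*

*(C1) $\beta_k\in[0,1]$ and $\gamma_k\in[\varepsilon,1-\varepsilon]$ for all $k\in\mathbb N$ and some $\varepsilon>0$;*

*(C2) $\alpha_k\ge0$ for all $k\in\mathbb N$, and $\sum_{k=1}^\infty\alpha_k<\infty$;*

*(C3) $\{\sigma_k\}$ and $\{\sigma_k^*\}$ lie in compact subsets of $(0,2/\mathcal L_1)$ and $(0,2/\mathcal L_2)$, respectively.*

*Then:*

*(i) for all $z^*\in\Theta$ and $k\in\mathbb N$,*

$$\|z^{k+1}-z^*\|\le\mathcal E\prod_{j=1}^k(1+2\alpha_j),\qquad\text{where }\mathcal E=\max\{\|z^1-z^*\|,\|z^2-z^*\|\};$$

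*(ii) $\{z^k\}$ converges weakly to a point of $\Theta$.*

**Proof.** Put $F=\phi_1+\phi_2-\min(\phi_1+\phi_2)$ and $G=\omega_1+\omega_2-\min(\omega_1+\omega_2)$. These functions are nonnegative and weakly lower semicontinuous, and $\Theta$ is their common zero set. Fix $z^*\in\Theta$ and set

$$d_k=\|z^k-z^*\|,\qquad s_k=(1+\alpha_k)d_k+\alpha_kd_{k-1},\qquad P_k=\prod_{j=1}^k(1+2\alpha_j).$$

*Step 1: one iteration.* By Lemma 1 and (C3), there is $\kappa>0$ such that, for all $k$,

$$\|u^k-z^*\|^2+\kappa F(u^k)\le\|w^k-z^*\|^2,\qquad\|v^k-z^*\|^2+\kappa G(v^k)\le\|y^k-z^*\|^2.\tag{10}$$

By the triangle inequality, $w^k$ lies in the closed ball with center $z^*$ and radius $s_k$. By (10), so does $u^k$, and by convexity, so does $y^k$. Both right-hand sides in (10) are therefore at most $s_k^2$. Averaging the two inequalities with weights $1-\gamma_k$ and $\gamma_k$ and using (5), we obtain

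$$(1-\gamma_k)\kappa F(u^k)+\gamma_k\kappa G(v^k)+\gamma_k(1-\gamma_k)\|u^k-v^k\|^2\le s_k^2-d_{k+1}^2.\tag{11}$$

*Step 2: a monotone sequence.* We have $d_{k+1}\le s_k$ by (11), and $d_k\le s_k$ by definition. Hence $s_{k+1}\le(1+2\alpha_{k+1})s_k$. In other words, $s_k/P_k$ is nonincreasing.

Since $s_2\le\mathcal EP_2$, it follows that $d_{k+1}\le s_k\le\mathcal EP_k$ for $k\ge2$. As $d_2\le\mathcal E$, this proves (i).

By (C2), $P_k$ has a finite limit, so $s_k$ converges. Thus $\{d_k\}$ is bounded, and $s_k-d_k=\alpha_k(d_k+d_{k-1})\to0$. Consequently, $d_k$ converges to the same limit as $s_k$.

*Step 3: the weak limit.* By Step 2, the right-hand side of (11) tends to zero. Hence (C1) gives

$$F(u^k)\to0,\qquad G(v^k)\to0,\qquad\|u^k-v^k\|\to0.$$

The point $z^{k+1}$ lies on the segment joining $u^k$ and $v^k$. So if $z^{k_j+1}\rightharpoonup q$, then $u^{k_j}\rightharpoonup q$ and $v^{k_j}\rightharpoonup q$. Weak lower semicontinuity gives $F(q)=G(q)=0$, that is, $q\in\Theta$.

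Let $q$ and $q'$ be weak subsequential limits of $\{z^k\}$. Both belong to $\Theta$, so Step 2 applies to each of them, and

$$2\langle z^k,q-q'\rangle=\|z^k-q'\|^2-\|z^k-q\|^2+\|q\|^2-\|q'\|^2$$

converges. Taking the limit along the two subsequences gives $\langle q,q-q'\rangle=\langle q',q-q'\rangle$, so $q=q'$. The bounded sequence $\{z^k\}$ therefore has exactly one weak subsequential limit, which lies in $\Theta$. This proves (ii). $\square$

**Remark 1.** Theorem 1 contains [4, Theorem 1], which has the same conclusions. There, (A1) keeps both $\beta_k$ and $\gamma_k$ in compact subintervals of $(0,1)$, which implies (C1). Condition (A2) is (C2). Condition (A3) requires each sequence of step sizes to lie in its open interval and converge to a point of that interval. It implies (C3), because a convergent sequence together with its limit is compact.

Taking the two problems in (3) to be equal recovers [4, Corollary 1].

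**Corollary 1.** *Suppose that $\omega_1=\phi_1$, $\omega_2=\phi_2$, $\mathcal L_2=\mathcal L_1$ and $\sigma_k^*=\sigma_k$. Under (C1)–(C3), conclusions (i) and (ii) hold with $\Theta=\operatorname{Argmin}(\phi_1+\phi_2)$.*

An open problem in [4] asks whether the step sizes can be chosen without the Lipschitz constants. Our proof uses (C3) only through (10), so the backtracking rule of Beck and Teboulle [3] provides such a choice. The gradients are still assumed to be Lipschitz, but the constants need not be known.

**Corollary 2.** *In Algorithm 1, let $\sigma_k$ be the first $\sigma\in\{1,\frac12,\frac14,\dots\}$ for which the step (2) from $x=w^k$ satisfies*

$$\phi_1(x^+)\le\phi_1(x)+\langle\nabla\phi_1(x),x^+-x\rangle+\tfrac1{2\sigma}\|x^+-x\|^2.\tag{12}$$

*Choose $\sigma_k^*$ in the same way for $(\omega_1,\omega_2)$ and $x=y^k$. Then both searches terminate, and conclusions (i) and (ii) hold under (C1) and (C2).*

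**Proof.** The descent inequality gives (12) whenever $\sigma\le1/\mathcal L_1$. So the first search terminates, with $\sigma_k\ge\min\{1,1/(2\mathcal L_1)\}$.

In the notation of Lemma 1, (12) and the convexity of $\phi_1$ give $R\ge F(x^+)-\|h\|^2/(2\sigma)$. The derivation of (7) is valid for every $\sigma>0$, so

$$\|x^+-p\|^2+2\sigma F(x^+)\le\|x-p\|^2.$$

The same reasoning applies to the second search. Thus (10) holds with $\kappa=\min\{2,1/\mathcal L_1,1/\mathcal L_2\}$, and the rest of the proof of Theorem 1 is unchanged. $\square$

## 4. Applications

We record what the results give for the two imaging models of [4], for which numerical experiments are reported there. Both models are finite-dimensional, so convergence is in norm. We assume (C1) and (C2) throughout.

### 4.1. Image Inpainting Problems

Let $\bar z\in\mathbb R^{m\times n}$ be an image, and let $\mathcal P_\Lambda$ keep the observed entries and set the others to zero. Let $\mathcal C$ be the cone of entrywise nonnegative matrices, with indicator function $\delta_{\mathcal C}$. For $\tau>0$, take

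$$\phi_1(z)=\tfrac12\|\mathcal P_\Lambda(z-\bar z)\|_F^2,\qquad\phi_2(z)=\tau\|z\|_*,\qquad\omega_1=0,\qquad\omega_2=\delta_{\mathcal C},$$

where $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms. We may take $\mathcal L_1=\mathcal L_2=1$ and $\sigma_k^*=1$.

Here the hypothesis $\Theta\ne\emptyset$ says that some unconstrained minimizer of $\phi_1+\phi_2$ lies in $\mathcal C$. If this holds and $\{\sigma_k\}$ stays in a compact subset of $(0,2)$, then Theorem 1 shows that $\{z^k\}$ converges to a minimizer of $\phi_1+\phi_2$ over $\mathcal C$.

### 4.2. Image Restoration Problems

For a nonzero matrix $B$, an observation $e$ and $\tau>0$, consider the LASSO model

$$\min_{z\in\mathbb R^N}\ \tfrac12\|Bz-e\|_2^2+\tau\|z\|_1.$$

The objective is continuous and coercive, so it has a minimizer. Take both problems in (3) to be this one. By Corollary 1, $\{z^k\}$ converges to a minimizer whenever $\sigma_k=\sigma_k^*$ stays in a compact subset of $(0,2/\|B\|^2)$. By Corollary 2, the same holds with backtracking, which needs no estimate of $\|B\|$.

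## 5. Conclusions

We have proved the convergence theorem of [4] in full, under slightly weaker conditions on the parameters. Lemma 1 takes the place of nonexpansiveness, the NST-condition and the demiclosedness principle, and it needs neither cocoercivity nor averagedness. The monotonicity of $s_k/P_k$ takes the place of both lemmas on real sequences. Since (11) controls the objective gaps directly, no fixed point residual has to be estimated, and the same proof covers step sizes chosen by backtracking.
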